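# Universal Denominators for Closed Rational Framing Motions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schröcker and Šír extend a rational spherical motion to the framing motion of a closed regular rational curve by prescribing the denominator of the hodograph and solving a semidefinite program for its numerator. High powers of one irreducible quadratic succeed whenever the origin lies in the relative interior of the convex hull of the tangent indicatrix. We determine all sequences of denominators with this universal property. Map the roots in the upper half-plane to the unit disk and lower each multiplicity by three. The sequence is universal if and only if the remaining points form, asymptotically, a uniqueness set for the Bergman space with weight $(1-|z|^2)^5$. For planar curves, one lowers by two and uses the weight $(1-|z|^2)^3$. Necessity follows from a lower bound on how close the motions served by a given denominator can come to a non-extendable motion. We compute exact thresholds in examples, which show that density of the associated rational functions is not sufficient. Finally, for explicit families of quadratic motions, no common denominator saves more than one quadratic factor over the powers of $1+t^2$.

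## 1. Introduction

A rational motion frames a curve if it carries an orthonormal frame along the curve with one axis tangent to it. Such motions exist precisely for rational Pythagorean hodograph (PH) curves [11]. Rational PH curves were first obtained as envelopes, in the plane by Pottmann [14] and in space by Farouki and Šír [6]. They can also be computed from linear systems [11] or by integrating a hodograph whose residues vanish [15].

A closed regular curve with prescribed tangent indicatrix exists only if the origin lies in the relative interior of the convex hull of the indicatrix, cf. [8]. Schröcker and Šír proved that rationality creates no further obstruction [16, Theorem 3.11]. Their computation starts from a prescribed denominator $\alpha(t)$, and a Stone–Weierstrass argument shows that $\alpha=Q^n$ works for every positive quadratic $Q$ and all large $n$. Their examples show that the roots of $\alpha$ matter, and they ask how $\alpha$ should be selected.

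We study this question for denominators that are chosen independently of the motion. To each $\alpha$ we assign a number, its *defect*, which is computed from its roots. Our central result, Theorem 3.7, says that a sequence of denominators can replace $Q^n$ in the existence theorem if and only if its defects tend to zero. The main step is the lower bound of Theorem 3.5. Near a non-extendable spatial motion, the semidefinite program is infeasible throughout a ball whose radius is at least a constant times a power of the defect.

Two earlier results suggest simpler answers. For generic data, non-polynomial solutions require roots of sufficiently high multiplicity [11, 15]. Rational functions with prescribed poles $w$ and $1/\bar w$, $|w|<1$, are dense in the continuous functions on the circle if and only if $\sum(1-|w|)=\infty$ [1]. Example 5.2 shows that these two requirements together do not guarantee regular solutions.

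Our tools come from function theory. Kraus showed that critical sets of bounded analytic functions are the zero sets of a weighted Bergman space [12]. Higher derivatives were factored by Cohn and Verbitsky [3] and by Dyakonov [4], who also studied multiple zeros by means of Wronskians [5]. To our knowledge, these ideas have not been connected with the regularity of rational curves before.

Section 2 transfers the construction of [16] to the unit disk and defines the defect. The characterization is proved in Section 3. In Section 4 we derive explicit criteria and a lower bound on the degree of common denominators. Section 5 contains examples.

## 2. Framing Motions and Their Denominators

### 2.1. The Construction over the Unit Circle

By a *spherical motion* we mean a polynomial $\mathcal A\in\mathbb H[t]$ of degree $a\ge1$ without real zeros. Real zeros give real factors, which can be cancelled. A *denominator* is a polynomial $\alpha\in\mathbb R[t]$ that is positive on $\mathbb R$. Its degree is denoted by $2k$.

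**Definition 2.1.** The denominator $\alpha$ *serves* $\mathcal A$ if there is a polynomial $\mu$ of degree $2(k-a-1)$, positive on $\mathbb R$, such that
$$\mathbf r(t)=\int\frac{\mu(t)}{\alpha(t)}\,\mathcal A(t)\mathbf i\mathcal A^*(t)\,\mathrm dt\tag{1}$$
is rational.

This is the feasibility problem of [16, Section 4]. Every bounded regular rational PH curve arises in this way [16, Corollary 4.2].

We parameterize the unit circle $\mathbb S_1$ by $z=e^{\mathrm i\theta}=(1+\mathrm it)/(1-\mathrm it)$. Let $\mathcal T_n$ be the space of real trigonometric polynomials of degree at most $n$, also viewed as Laurent polynomials in $z$. Division by $(1+t^2)^n$ identifies the positive polynomials of degree $2n$ with the strictly positive elements of $\mathcal T_n$. Put
$$\mathbf F=\frac{\mathcal A\mathbf i\mathcal A^*}{(1+t^2)^a},\qquad \mathbf E=z^a\mathbf F .$$
The field $\mathbf F$ has components in $\mathcal T_a$ and no zeros on $\mathbb S_1$. The vector $\mathbf E$ is a polynomial in $z$ of degree at most $2a$.

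The roots of $\alpha$ in the upper half-plane correspond to points $w$ of the open unit disk $\mathbb D$. We call these points the roots of $\alpha$ from now on, and write $m(w)$ for their multiplicities. Set
$$q=\prod_w(z-w)^{m(w)},\qquad \tilde q=\prod_w(1-\bar wz)^{m(w)}.$$
On $\mathbb S_1$, the function $\alpha/(1+t^2)^k$ is a positive constant multiple of $|q|^2$. Thus (1) becomes
$$\mathrm d\mathbf r=\lambda\mathbf F\,\mathrm d\theta=-\mathrm i\,\eta\,\mathbf E\,\mathrm dz,\qquad \lambda=\frac{M}{|q|^2}=\frac{z^kM}{q\tilde q},\qquad \eta=\frac{\lambda}{z^{a+1}},\tag{2}$$
where $M\in\mathcal T_{k-a-1}$. Off the circle, $\lambda$ means the rational expression. In the closed disk, $\eta$ has poles only at the roots $w$, of order at most $m(w)$. Residues of (1) at conjugate points are conjugate. Hence $\alpha$ serves $\mathcal A$ if and only if some strictly positive $M$ satisfies
$$\operatorname{res}_w\eta\,\mathbf E=\mathbf 0\quad\text{for all roots }w.\tag{3}$$

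The *rank* $d$ of $\mathcal A$ is the dimension of the linear span of $\mathbf F(\mathbb S_1)$. We identify this span with $\mathbb R^d$, so that the components $E_1,\dots,E_d$ are linearly independent over $\mathbb C$. Rank one gives straight lines, and we only consider $d\in\{2,3\}$. Dot products are complex bilinear, and primes denote derivatives with respect to $z$.

We call $\mathcal A$ *admissible* if there is no non-zero $\mathbf e\in\mathbb R^d$ with $\mathbf e\cdot\mathbf F\ge0$ on $\mathbb S_1$. This is the convex hull condition of [16], read with the relative interior. It is necessary because a closed regular curve has $\int\lambda\mathbf F\,\mathrm d\theta=\mathbf 0$ with $\lambda>0$.

**Problem 2.2.** Call a sequence $(\alpha_n)$ of denominators *$d$-universal* if every admissible motion of rank $d$ is served by all but finitely many $\alpha_n$. Find all $d$-universal sequences.

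### 2.2. The Defect of a Denominator

For an integer $j\ge1$, let $\mathcal B_j$ be the weighted Bergman space of holomorphic functions $G=\sum G_nz^n$ on $\mathbb D$ with finite norm
$$\|G\|_j^2=\frac{2j}{\pi}\int_{\mathbb D}|G|^2(1-|z|^2)^{2j-1}\,\mathrm dx\,\mathrm dy=\sum_{n\ge0}|G_n|^2\binom{n+2j}{2j}^{-1}.\tag{4}$$
Its usual name is $A^2_{2j-1}$ [9]. The reproducing kernel is $K_\xi(z)=(1-\bar\xi z)^{-2j-1}$, whence
$$|G(z)|\le\|G\|_j\,(1-|z|^2)^{-j-1/2}.\tag{5}$$

**Definition 2.3.** Let $I_d(\alpha)$ consist of all $G\in\mathcal B_d$ that vanish at each root $w$ to order at least $(m(w)-d)_+$, where $x_+=\max(x,0)$. The *defect* of $\alpha$ is
$$\beta_d(\alpha)=\sup\{|G(\xi)| : G\in I_d(\alpha),\ \|G\|_d\le1,\ |\xi|\le\tfrac12\}.$$

Polynomials are dense in $I_d(\alpha)$: divide by the prescribed zeros, truncate the Taylor series, and multiply back.

**Remark 2.4.** For fixed $\xi$, the supremum is the distance of $K_\xi$ from the span of the functions $z^j(1-\bar wz)^{-2d-1-j}$ with $0\le j<m(w)-d$. Its square is therefore a quotient of two finite Gram determinants.

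For $\frac12\le\rho\le1$ we define
$$\Pi_\alpha(\rho)=\prod_{|w|<\rho}\Bigl(\frac{\rho}{\max(|w|,1/2)}\Bigr)^{(m(w)-d)_+}.$$
The finite Blaschke product with the prescribed zeros has norm at most one. Its geometric mean over $|z|=\frac12$ is $1/\Pi_\alpha(1)$. Consequently,
$$\beta_d(\alpha)\ge1/\Pi_\alpha(1)\ge2^{-k}.\tag{6}$$

## 3. Characterization of Universal Sequences

### 3.1. Herglotz Integrals

The *Herglotz integral* of a finite measure $\nu$ on $\mathbb S_1$ is
$$H(z)=\int\frac{\zeta+z}{\zeta-z}\,\mathrm d\nu(\zeta).$$
If $\nu\ge0$, then $\operatorname{Re}H\ge0$. We need three lemmas on these functions.

**Lemma 3.1.** *Let $\nu\ge0$, and let $\lambda=z^kM/(q\tilde q)$ with $M\in\mathcal T_{k-1}$. Then*
$$\int\lambda\,\mathrm d\nu=\operatorname{Re}\sum_w\operatorname{res}_w\frac{\lambda H}{z}.$$

*Proof.* All poles of $\lambda/z$ in $\mathbb D$ are roots of $\alpha$. For $\rho$ close to one, the sum of residues is therefore the mean of $\lambda H$ over $|z|=\rho$. We have $\lambda(\rho e^{\mathrm i\theta})=\lambda(e^{\mathrm i\theta})+O(1-\rho)$, and the mean of $|H|$ is $O(|\log(1-\rho)|)$. Finally, $\lambda(e^{\mathrm i\theta})$ is real and $\operatorname{Re}H(\rho e^{\mathrm i\theta})\,\mathrm d\theta/2\pi$ converges weakly to $\nu$ as $\rho\to1$. ∎

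The next lemma is a normed version of a computation in [4, Section 3].

**Lemma 3.2.** *Let $H$ be holomorphic on $\mathbb D$ with $\operatorname{Re}H\ge0$, and put $v=1/(1+H)$. Then $\|v^{n+1}H^{(j)}\|_n\le C$ for $1\le n\le3$ and $0\le j\le n$, with an absolute constant $C$.*

*Proof.* We have $|v|\le1$, and hence $(1-|z|^2)|v'|\le1$. The squared moduli of the Taylor coefficients of $v$ sum to at most one, so (4) gives $\|v^{(j)}\|_j\le C$ for $1\le j\le3$. Moreover,
$$vH=1-v,\qquad v^2H'=-v',\qquad v^3H''=2v'^2-vv'',$$
$$v^4H'''=-6v'^3+6vv'v''-v^2v'''.$$
In each term of the last three expressions, estimate one highest derivative in norm and all other factors pointwise. This gives $\|v^{j+1}H^{(j)}\|_j\le C$. The claim follows from $|v|\le1$, $|vH|\le2$, and $\|\cdot\|_n\le C\|\cdot\|_j$ for $1\le j\le n$. ∎

The length of a curve controls its speed only in $L^1$. The following lemma converts such information into a Hilbert space estimate. For functions on $\mathbb S_1$, the derivative $\mathrm d/\mathrm dz$ means $(\mathrm iz)^{-1}\mathrm d/\mathrm d\theta$.

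**Lemma 3.3.** *Let $g\in C^{d+1}(\mathbb S_1)$ and $\int|g^{(d)}|\,\mathrm d\theta\le\varepsilon$, where $\varepsilon>0$. There is a function $\psi$, holomorphic on $\mathbb D$ and continuous on $\overline{\mathbb D}$, with $2^{-8}(1-|z|)^8\le|\psi|\le1$, such that*
$$\Bigl|\oint_{\mathbb S_1}G\psi g\,\mathrm dz\Bigr|\le C\varepsilon\|G\|_d$$
*for all $G$ holomorphic near $\overline{\mathbb D}$. The constant $C$ is absolute.*

*Proof.* Write $g=\sum g_nz^n$ and $u=\overline{g^{(d)}}$. Let $U$ be the Herglotz integral of $u\,\mathrm d\theta/2\pi$. The Fourier coefficients of $g^{(d)}$ at $z^{-1},\dots,z^{-d}$ vanish. Comparing the remaining coefficients gives
$$U'=2(-1)^d(d+1)!\,z^dY,\qquad Y=\sum_{n\ge0}\binom{n+d+1}{d+1}\overline{g_{-n-1}}\,z^n.$$

Splitting real and imaginary parts by sign, write $u=\varepsilon\sum_{l=0}^3\mathrm i^lu_l$ with Lipschitz functions $u_l\ge0$ of mean at most one. The Herglotz integrals $H_l$ of $u_l\,\mathrm d\theta/2\pi$ are continuous on $\overline{\mathbb D}$ and satisfy $1\le|1+H_l|\le2/(1-|z|)$. Thus
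$$\psi=\prod_{l=0}^3(1+H_l)^{-2}$$
obeys the stated pointwise bounds. Lemma 3.2 with $n=j=1$ yields $\|\psi U'\|_1\le C\varepsilon$. By (4), removing the factor $z^d$ increases the norm by at most a constant factor. Hence $\|\psi Y\|_1\le C\varepsilon$.

Integration in polar coordinates shows that
$$\frac1{2\pi\mathrm i}\oint G\psi g\,\mathrm dz=\sum_{n\ge0}(G\psi)_n\,g_{-n-1}=\frac{d+1}{\pi}\int_{\mathbb D}G\psi\,\overline Y\,(1-|z|^2)^d\,\mathrm dx\,\mathrm dy.$$
By the Cauchy–Schwarz inequality, the modulus of the last expression is at most $C\|G\|_d\|\psi Y\|_1$. ∎

### 3.2. Small Defect Is Sufficient

**Theorem 3.4.** *For every admissible motion $\mathcal A$ of rank $d$ there is $\beta_0>0$ such that every denominator with $\beta_d(\alpha)<\beta_0$ serves $\mathcal A$.*

*Proof.* Otherwise there is a sequence of denominators that do not serve $\mathcal A$ and whose defects tend to zero. By (6) we may assume $k\ge2a+1$ for all of them. We first consider a single member $\alpha$.

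The functions $\lambda$ in (2) that satisfy (3) form a real vector space without strictly positive elements. By the Hahn–Banach theorem, some probability measure $\nu$ annihilates this space. Let $H$ be its Herglotz integral. The functional $M\mapsto\int\lambda\,\mathrm d\nu$ on $\mathcal T_{k-a-1}$ is then a linear combination of the real and imaginary parts of the constraints (3). By Lemma 3.1, there are vectors $\mathbf c_w\in\mathbb C^d$ with
$$\operatorname{Re}\sum_w\operatorname{res}_w\eta\,(z^aH-\mathbf c_w\cdot\mathbf E)=0\qquad\text{for all }M\in\mathcal T_{k-a-1}.$$

Let $X$ be the polynomial of degree less than $k$ that is congruent to $z^aH-\mathbf c_w\cdot\mathbf E$ modulo $(z-w)^{m(w)}$ at each root. The residue theorem gives
$$\int\frac{M}{|q|^2}\operatorname{Re}(z^{-a}X)\,\mathrm d\theta=0\qquad\text{for all }M\in\mathcal T_{k-a-1}.$$
The exponents of $z^{-a}X$ lie between $-a$ and $k-a-1\ge a$. We may therefore take $M=\operatorname{Re}(z^{-a}X)$, and conclude that this function vanishes on $\mathbb S_1$. Hence $X=\mathrm iz^a\omega$ with $\omega\in\mathcal T_a$. By adding the same purely imaginary vector to all $\mathbf c_w$, we make $\omega$ orthogonal in $L^2(\mathbb S_1)$ to the components of $\mathbf F$.

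The function $h=z^a(H-\mathrm i\omega)$ is now congruent to $\mathbf c_w\cdot\mathbf E$ modulo $(z-w)^{m(w)}$. Let $W[h]$ be the Wronskian of $E_1,\dots,E_d,h$. The operator $W$ is linear of order $d$, has polynomial coefficients, and annihilates each $E_j$. So $W[h]$ vanishes at $w$ to order at least $(m(w)-d)_+$. Put $\sigma=1/(1+\max_{\mathbb S_1}|\omega|)$. By Lemma 3.2,
$$G=(1+H)^{-d-1}\,W[\sigma h]$$
belongs to $I_d(\alpha)$, and its norm is bounded by a constant depending only on $\mathcal A$. Along our sequence, $G$ therefore tends to zero on $|z|\le\frac12$.

Pass to a subsequence on which $\nu$ converges weakly, $\sigma\to\sigma_\infty$, and $\sigma\omega\to\omega_\infty$. Then $H$ converges locally uniformly to some $H_\infty$ with $\operatorname{Re}H_\infty\ge0$ and $H_\infty(0)=1$. Moreover,
$$\sigma_\infty+\max_{\mathbb S_1}|\omega_\infty|=1.\tag{7}$$
The Wronskian $W[z^a(\sigma_\infty H_\infty-\mathrm i\omega_\infty)]$ vanishes identically. Since the $E_j$ are independent,
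$$\sigma_\infty H_\infty-\mathrm i\omega_\infty=\mathbf c\cdot\mathbf F\quad\text{on }\mathbb D\setminus\{0\}$$
for some $\mathbf c\in\mathbb C^d$.

Taking real parts and letting $|z|\to1$ gives $(\operatorname{Re}\mathbf c)\cdot\mathbf F\ge0$ on $\mathbb S_1$. Admissibility forces $\operatorname{Re}\mathbf c=\mathbf 0$. The harmonic function $\sigma_\infty\operatorname{Re}H_\infty$ then tends uniformly to zero at the boundary, so $\sigma_\infty=0$. Finally, $\omega_\infty=-(\operatorname{Im}\mathbf c)\cdot\mathbf F$ is orthogonal to itself and vanishes. This contradicts (7). ∎

### 3.3. A Lower Bound

For the converse we show that, near a non-admissible motion, every solution is close to a step function of the parameter. A curve with the prescribed poles can behave in this way only if the defect is small.

We use a standard consequence of Hadamard's three circles theorem, applied along chains of disks. Consider a locally bounded family of holomorphic functions on a domain $\Omega$, a closed disk $\Delta\subset\Omega$ of positive radius, and a compact set $L\subset\Omega$. Then there are $C,\kappa>0$ such that every member $\phi$ satisfies
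$$\max_L|\phi|\le C\bigl(\max_\Delta|\phi|\bigr)^\kappa.\tag{8}$$

**Theorem 3.5.** *Let $\mathcal A_0$ be a non-admissible motion of degree $a$ and rank $d$, with field $\mathbf F_0$. There are constants $c,\kappa>0$, depending only on $\mathcal A_0$, with the following property. If $\alpha$ serves a motion of degree $a$ whose field $\mathbf F$ takes values in the span of $\mathbf F_0$, then*
$$\max_{\mathbb S_1}\|\mathbf F-\mathbf F_0\|\ \ge\ c\,\beta_d(\alpha)^{1/\kappa}.$$

The assumption on the span is automatic for $d=3$.

*Proof.* Denote the left-hand side by $\varepsilon$. It is positive because $\mathcal A_0$ is not admissible. Since $\beta_d$ is bounded by (5), we may assume that $\varepsilon$ is small. The positive constants $c,C,\kappa$ below depend only on $\mathcal A_0$ and may change from line to line. Let $\mathbf r$ be a solution in $\mathbb R^d$, scaled so that $\int\lambda\,\mathrm d\theta=1$.

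*Step 1: The dual representation.* As in the envelope constructions [6, 14], put
$$\mathbf N=\mathbf E\times\mathbf E'\quad(d=3),\qquad \mathbf N=(-E_2,E_1)\quad(d=2),\qquad f=\mathbf r\cdot\mathbf N.$$
Since $\mathbf r'$ is parallel to $\mathbf E$ and $\mathbf E\cdot\mathbf N^{(j)}=0$ for $j\le d-2$,
$$f^{(j)}=\mathbf r\cdot\mathbf N^{(j)}\quad(j\le d-1),\qquad f^{(d)}=\mathbf r\cdot\mathbf N^{(d)}+\mathbf r'\cdot\mathbf N^{(d-1)}.\tag{9}$$
At a root $w$, the curve $\mathbf r$ has a pole of order at most $m(w)-1$. By (9), the same holds for $f^{(d-1)}$. Thus $f$ has a pole of order at most $(m(w)-d)_+$.

Fix a polynomial $G\in I_d(\alpha)$ with $\|G\|_d\le1$. Then $Gf$ is holomorphic on $\overline{\mathbb D}$. It suffices to show that $|G|\le C\varepsilon^\kappa$ on $|z|\le\frac12$.

Let $\mathbf E_0$ and $\mathbf N_0$ belong to $\mathcal A_0$. For a real unit vector $\mathbf v$, the polynomial $\mathbf v\cdot\mathbf N_0$ is, up to sign, the Wronskian of the $d-1$ components of $\mathbf E_0$ in an orthonormal basis of $\mathbf v^\perp$. It is therefore non-zero. By compactness, for small $\varepsilon$,
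$$\max_{\mathbb S_1}|\mathbf v\cdot\mathbf N|\ge c\|\mathbf v\|\qquad\text{for all }\mathbf v\in\mathbb R^d.\tag{10}$$

*Step 2: Comparison with a step function.* Choose a unit vector $\mathbf e\in\mathbb R^d$ with $\chi=\mathbf e\cdot\mathbf F_0\ge0$. Then $\chi\not\equiv0$, and closedness of $\mathbf r$ gives $\int\lambda\chi\,\mathrm d\theta\le\varepsilon$.

Fix distinct points $\zeta_1,\dots,\zeta_s\in\mathbb S_1$, $s\ge2$, that include all zeros of $\chi$. Put $P=\prod(z-\zeta_j)$. The zeros of $\chi$ have order at most $2a$, so $|P|^{2a}\le C\chi$ and
$$\int\lambda|P|^{2a}\,\mathrm d\theta\le C\varepsilon.\tag{11}$$

The points $\zeta_j$ divide the circle into arcs. Let $\mathbf p$ be the step function that equals, on each arc, the value of $\mathbf r$ at its midpoint. On each arc, $|P|$ is comparable to the distance from the nearer endpoint, and this distance increases towards the midpoint. Integrating $\mathrm d\mathbf r$ from a point to the midpoint of its arc, we obtain from (11)
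$$|P|^{2a}\,\|\mathbf r-\mathbf p\|\le C\varepsilon\quad\text{on }\mathbb S_1.\tag{12}$$

The jump $\mathbf v_j$ of $\mathbf p$ at $\zeta_j$ is the integral of $\lambda\mathbf F$ between the two adjacent midpoints. In particular, $\|\mathbf v_j\|\le C$. One of these $s$ intervals, say the one containing $\zeta_1$, has $\lambda$-mass at least $1/s$. By (11), all but $C\varepsilon$ of this mass lies in a fixed neighborhood of $\zeta_1$ on which $\mathbf F_0\cdot\mathbf F_0(\zeta_1)\ge\frac12\|\mathbf F_0(\zeta_1)\|^2$. Hence, for small $\varepsilon$,
$$\|\mathbf v_1\|\ge c.\tag{13}$$

Now set
$$R=P^{2a+d},\qquad g=R\,(\mathbf r-\mathbf p)\cdot\mathbf N.$$
Since $R$ vanishes at each $\zeta_j$ to order at least $d+2$, we have $g\in C^{d+1}(\mathbb S_1)$. On each arc, (9) applies to the translated curve $\mathbf r-\mathbf p$. Also, $|R^{(j)}|\le C|P|^{2a}$ for $j\le d$, and $\|\mathbf r'\|\le C\lambda$. The Leibniz rule, (11), and (12) give
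$$\int|g^{(d)}|\,\mathrm d\theta\le C\varepsilon.$$
Let $\psi$ be the function that Lemma 3.3 provides for $g$.

*Step 3: A small Cauchy integral.* For $|\xi|\ge2$, apply Lemma 3.3 to $G/(z-\xi)$. This shows that
$$S(\xi)=\oint\frac{G\psi g}{z-\xi}\,\mathrm dz\quad\text{satisfies}\quad|S(\xi)|\le C\varepsilon.\tag{14}$$
The contribution of $\mathbf r$ to this integral vanishes by Cauchy's theorem, because $Gf$ is holomorphic. In the contribution of $\mathbf p$, replace each arc by the two radii to its endpoints. We obtain
$$S(\xi)=\sum_{j=1}^s\int_0^{\zeta_j}\frac{\Phi_j(z)}{z-\xi}\,\mathrm dz,\qquad \Phi_j=G\psi R\;\mathbf v_j\cdot\mathbf N.\tag{15}$$
By (5), the functions $\Phi_j$ are bounded on each compact subset of $\mathbb D$, uniformly in all data. They are also uniformly bounded on the radii, because $|R|\le C(1-|z|)^{2a+d}$ there.

*Step 4: Recovering $G$.* Fix a small closed disk $\Delta\subset\mathbb D$ centered at $\zeta_1/2$ that misses the other radii. In (15), replace the part of the first radius inside $\Delta$ by one or the other boundary semicircle. This defines two functions $S_+$ and $S_-$, which both equal $S$ for $|\xi|\ge2$.

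Each of them is holomorphic on the complement of a tree. This complement is connected and contains the interior of $\Delta$. The functions are locally bounded there, uniformly in all data. By (8) and (14), we have $|S_\pm|\le C\varepsilon^\kappa$ on the disk with center $\zeta_1/2$ and half the radius of $\Delta$.

On this disk, Cauchy's formula gives $|S_+-S_-|=2\pi|\Phi_1|$. Another application of (8), now in $\mathbb D$, yields $|\Phi_1|\le C\varepsilon^\kappa$ on $|z|\le\frac34$. There we also have $|\psi R|\ge c$. Thus
$$|G|\,|\mathbf v_1\cdot\mathbf N|\le C\varepsilon^\kappa\qquad\text{for }|z|\le\tfrac34.$$

The polynomial $\mathbf v_1\cdot\mathbf N$ has at most $4a$ zeros. Choose $\rho\in[\frac12,\frac34]$ such that the circle $|z|=\rho$ has distance at least $1/(40a)$ from all of them. On this circle, $|z-x|\ge c(1+|x|)$ for each zero $x$. Factoring the polynomial and using (10) and (13), we find $|\mathbf v_1\cdot\mathbf N|\ge c$ there. The maximum principle gives $|G|\le C\varepsilon^\kappa$ on $|z|\le\frac12$. ∎

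**Example 3.6.** Let $y=\frac12$ if $d=3$ and $y=0$ if $d=2$. For $\gamma>0$, the motion
$$\gamma(1+t^2)\,\mathbf i+(1-t^2)\,\mathbf j+2yt\,\mathbf k$$
has rank $d$ and field
$$\mathbf F=(\gamma^2-\cos^2\theta-y^2\sin^2\theta,\ 2\gamma\cos\theta,\ 2\gamma y\sin\theta).$$
For $\gamma=1$ the first component is non-negative, so the motion is not admissible.

For $y<\gamma<1$ it is admissible. Indeed, suppose that $\mathbf e\cdot\mathbf F\ge0$. Adding the values at $\theta$ and $\theta+\pi$ gives $e_1F_1\ge0$, and $F_1$ changes sign. Hence $e_1=0$. Then $\mathbf e\cdot\mathbf F$ has mean zero and must vanish.

We can now solve Problem 2.2.

**Theorem 3.7.** *Let $d\in\{2,3\}$. A sequence $(\alpha_n)$ of denominators is $d$-universal if and only if $\beta_d(\alpha_n)\to0$.*

*If $\alpha_n$ divides $\alpha_{n+1}$ for all $n$, this is equivalent to $\bigcap_nI_d(\alpha_n)=\{0\}$. If such a sequence is not $d$-universal, then some admissible quadratic motion of rank $d$ is served by no $\alpha_n$ at all. For $d=3$, there is a non-empty open set of such motions.*

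*Proof.* Sufficiency is Theorem 3.4. Suppose that the defects are bounded away from zero along a subsequence. Apply Theorem 3.5 to the motion of Example 3.6 with $\gamma=1$. It has a neighborhood, among the quadratic motions with field in the same $\mathbb R^d$, in which no motion is served by any member of the subsequence. This neighborhood contains the admissible motions with $\gamma$ slightly less than one. Hence the sequence is not $d$-universal. For $d=3$, admissibility is an open condition.

Under the divisibility assumption, the spaces $I_d(\alpha_n)$ and the defects decrease. The subsequence can then be taken to be the whole sequence. A non-zero element of the intersection bounds all defects from below. Conversely, suppose the defects are bounded from below. By (5) and Montel's theorem, nearly extremal functions in Definition 2.3 have a subsequence with a non-zero locally uniform limit. This limit has all prescribed zeros, and it lies in $\mathcal B_d$ by Fatou's lemma. ∎

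**Remark 3.8.** We have $I_2(\alpha)\subset I_3(\alpha)$ and $\|\cdot\|_3^2\le\frac32\|\cdot\|_2^2$. Hence every $3$-universal sequence is $2$-universal. The condition $\beta_3(\alpha_n)\to0$ therefore characterizes the sequences that eventually serve each admissible motion, of either rank.

## 4. Root Distribution and Degree

### 4.1. Explicit Criteria

The defect can often be controlled by the moduli of the roots alone.

**Corollary 4.1.** *For $(\alpha_n)$ to be $d$-universal, it is necessary that*
$$\sum_{w\text{ root of }\alpha_n}(m(w)-d)_+\,(1-|w|)\to\infty,\tag{16}$$
*and it is sufficient that*
$$\int_{1/2}^1\Pi_{\alpha_n}(\rho)^2(1-\rho)^{2d-1}\,\mathrm d\rho\to\infty.\tag{17}$$

*Proof.* The sum in (16) is comparable to $\log\Pi_{\alpha_n}(1)$. Necessity thus follows from (6) and Theorem 3.7.

If the sequence is not universal, then along a subsequence there are $G_n\in I_d(\alpha_n)$ of norm at most one with a non-zero locally uniform limit. Choose a circle about the origin, of radius at most $\frac12$, on which the limit has no zeros. The means of $\log|G_n|$ over this circle are eventually bounded from below. By subharmonicity, so are the means over $|z|=\frac12$.

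By Jensen's formula, passing to $|z|=\rho$ increases the mean by at least $\log\Pi_{\alpha_n}(\rho)$. The mean of $|G_n|^2$ over $|z|=\rho$ is therefore at least $c\,\Pi_{\alpha_n}(\rho)^2$. By (4), the integrals in (17) stay bounded along the subsequence. ∎

**Remark 4.2.** If all roots stay in a compact subset of $\mathbb D$, both conditions reduce to $\sum(m(w)-d)_+\to\infty$. This recovers the universality of $Q^n$ from [16]. It also shows that fourth powers of square-free polynomials of growing degree, with roots in such a set, are $3$-universal. By (16), cubes of square-free polynomials never are, wherever their roots lie.

### 4.2. The Degree of a Common Denominator

One may hope that another universal sequence reaches difficult motions at a lower degree than the powers of a quadratic. We show that almost nothing can be gained on certain families that are invariant under rotation of the parameter circle.

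For $0<\rho<1$ and $\varphi\in\mathbb R$, put $\vartheta=\theta-\varphi$ and
$$\mathcal A_{\rho,\varphi}=(1+t^2)\Bigl(\sqrt{5(1-\rho^2)}\,\mathbf i+(\cos\vartheta-\rho)\,\mathbf j+3\sin\vartheta\,\mathbf k\Bigr).$$
This is a quadratic polynomial in $t$. The first component of its field is $4(\cos2\vartheta-\rho^2)+2\rho(\cos\vartheta-\rho)$. The other two are non-zero multiples of $\cos\vartheta-\rho$ and $\sin\vartheta$. If $\int\lambda\,\mathrm d\theta=1$, the curve therefore closes if and only if
$$\int\lambda\sin\vartheta\,\mathrm d\theta=0,\qquad\int\lambda\cos\vartheta\,\mathrm d\theta=\rho,\qquad\int\lambda\cos2\vartheta\,\mathrm d\theta=\rho^2.\tag{18}$$
The Poisson kernel satisfies (18), so all these motions are admissible.

**Theorem 4.3.** *Fix $0<\rho<1$. If one denominator of degree $2k$ serves $\mathcal A_{\rho,\varphi}$ for all $\varphi$, then*
$$\rho\le2\cos\frac\pi k-1,\tag{19}$$
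*and $(1+t^2)^{k+1}$ serves all these motions as well. The least degree of a common denominator is $2\pi/\sqrt{1-\rho}+O(1)$.*

The proof combines Clark's quadrature measures [2], see also [13], with Fejér's extremal polynomial [7].

*Proof.* Let $B=q/\tilde q$, a Blaschke product of degree $k$. The function $(1+B)/(1-B)$ has positive real part in $\mathbb D$. It is purely imaginary on $\mathbb S_1$ except at the $k$ solutions of $B=1$. Hence it equals $H+\mathrm i\tau$, where $\tau$ is real and $H$ is the Herglotz integral of a positive measure $\nu$ on these $k$ points. At each root we have $H\equiv1-\mathrm i\tau$ modulo $(z-w)^{m(w)}$. Lemma 3.1 gives
$$\int\frac M{|q|^2}\,\mathrm d\nu=\frac1{2\pi}\int\frac M{|q|^2}\,\mathrm d\theta\qquad\text{for all }M\in\mathcal T_{k-1}.\tag{20}$$

Let $\varphi$ be the midpoint of a longest gap between the $k$ points. Put $\delta=\pi/k$ and $x=\cos\vartheta$. Then $x\le\cos\delta$ on the support of $\nu$. A normalized solution $\lambda$ for $\mathcal A_{\rho,\varphi}$ has numerator in $\mathcal T_{k-3}$. By (20) and (18),
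$$0\le\int\lambda\,(1+x)(\cos\delta-x)\,\mathrm d\theta=(1+\rho)\cos\delta-\tfrac12(1+\rho)^2.$$
This is (19). Since $k\ge3$ and $\rho>0$, it also implies $k\ge4$.

Now assume only (19) and $k\ge4$. For $\alpha=(1+t^2)^{k+1}$ the only root is $w=0$, and (3) is the closing condition. It suffices to find a strictly positive element of $\mathcal T_{k-2}$, even in $\vartheta$, whose first two normalized cosine moments are $\rho$ and $\rho^2$. Start from
$$\Bigl|\sum_{j=1}^{k-1}s_je^{\mathrm ij\vartheta}\Bigr|^2,\qquad s_j=\sin j\delta.$$
We have $\sum s_j^2=k/2$, $s_{j-1}+s_{j+1}=2s_j\cos\delta$, and $s_{j-1}s_{j+1}=s_j^2-\sin^2\delta$. The two moments are therefore
$$c_1=\cos\delta,\qquad c_2=1-\frac{2(k-1)}k\sin^2\delta\le c_1^2.$$
For $k\ge4$ we have $\cos\delta\ge1-\pi^2/(2k^2)>(k-1)/(k+1)$. Hence
$$\rho^2\le(2\cos\delta-1)^2=1-\frac{4\cos\delta}{1+\cos\delta}\sin^2\delta<c_2.$$

Convolve with the Poisson kernel of radius $\rho/\sqrt{c_2}<1$. The result is a strictly positive even element of $\mathcal T_{k-2}$ with moments $\rho c_1/\sqrt{c_2}\ge\rho$ and $\rho^2$. A suitable convex combination with its translate by $\pi$ has moments $\rho$ and $\rho^2$.

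Finally, (19) is equivalent to $k\ge\pi/\bigl(2\arcsin(\frac12\sqrt{1-\rho})\bigr)$, which gives the asymptotic formula. ∎

## 5. Examples

For $b>1$ and $n\ge1$, consider the denominator
$$D_{n,b}(t)=(1+b^2)(1+t^2)^n-2b\operatorname{Re}(1+\mathrm it)^{2n}=(1+t^2)^n\,|1-bz^n|^2.$$
Its roots in $\mathbb D$ are the $n$ solutions of $z^n=1/b$, and they are simple. We fix an integer $m>d$ and put $\ell=m-d$.

**Example 5.1.** *For numbers $b_n>1$, the sequence $\alpha_n=D_{n,b_n}^m$ is $d$-universal if and only if $b_n^{\,m-d}/n^d\to\infty$.*

The function $G=(1-b_nz^n)^\ell$ belongs to $I_d(\alpha_n)$ and has $G(0)=1$. By (4), $\|G\|_d^2\le1+Cb_n^{2\ell}n^{-2d}$. With Theorem 3.7, this proves necessity.

For $n\ge2$ and $\rho\ge1-1/n$ we have $\rho^n\ge\frac14$, and hence $\Pi_{\alpha_n}(\rho)\ge(\min(b_n,2^n)/4)^\ell$. The integral in (17) is at least $c\min(b_n,2^n)^{2\ell}n^{-2d}$. This proves sufficiency.

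**Example 5.2.** *For fixed $b>1$, the sequence*
$$\alpha_n=\prod_{j=0}^{n-1}D_{2^j,b}^m$$
*is $d$-universal if and only if $b^{\,m-d}\ge2^d$.*

Products of this kind go back to Horowitz's work on Bergman zero sets [10]. Roots of different factors have different moduli, so all multiplicities equal $m$. We estimate on the annuli $1-2^{-l}\le|z|\le1-2^{-l-1}$, with constants independent of $l$ and $n$.

Suppose that $b^\ell<2^d$. The function $\phi(x)=(1-bx)/(1-x/b)$ satisfies $|\phi(x)|\le b$ and $|\phi(x)|\le1+C|x|$ on $\mathbb D$. Put
$$G=\prod_{j=0}^{n-1}\phi(z^{2^j})^\ell\in I_d(\alpha_n).$$
On the $l$-th annulus, use the first bound for $j\le l$. For $j>l$, use the second together with $|z|^{2^j}\le\exp(-2^{j-l-1})$. This gives $|G|\le Cb^{\ell l}$, and so
$$\|G\|_d^2\le C\sum_{l\ge0}(b^\ell/2^d)^{2l}<\infty$$
uniformly in $n$. As $G(0)=1$, the defects are bounded from below.

Suppose that $b^\ell\ge2^d$. If $\rho$ lies in the $l$-th annulus and $1\le l<n$, then $\rho^{2^{l+1}}\ge\frac1{16}$ and
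$$\Pi_{\alpha_n}(\rho)\ge\prod_{j=0}^l\bigl(\rho^{2^j}\min(b,2^{2^j})\bigr)^\ell\ge c\,b^{\ell l}.$$
The integral in (17) is at least $c\sum_{1\le l<n}(b^\ell/2^d)^{2l}$, which tends to infinity.

For instance, take $m=6$. In the angular parameter, the denominators are
$$\prod_{j=0}^{n-1}\bigl(1+b^2-2b\cos2^j\theta\bigr)^6.$$

- For $b\ge2$, they eventually serve every admissible motion.
- For $\sqrt2\le b<2$, they eventually serve every admissible motion of rank two, but an open set of admissible quadratic motions of rank three is never served.
- For $1<b<\sqrt2$, some admissible quadratic motions of each rank are never served.

In all three cases, $\sum(1-|w|)=\sum_j2^j(1-b^{-2^{-j}})$ diverges. The rational functions with poles at the roots and their reflections are therefore always dense in $C(\mathbb S_1)$ [1], and (16) always holds. Neither property ensures the existence of a regular solution.

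## 6. Conclusion

We have determined how far the existence theorem of Schröcker and Šír extends with respect to the denominator. The powers $Q^n$ can be replaced by precisely those sequences whose defects tend to zero. Multiplicities and a density condition do not decide the matter, as Example 5.2 shows. For the families of Theorem 4.3, the powers of $1+t^2$ are optimal common denominators up to one quadratic factor.

Some questions remain open. The threshold $\beta_0$ of Theorem 3.4 comes from a compactness argument. An explicit value would allow one to certify feasibility before solving the semidefinite program. We have not determined the best exponent in Theorem 3.5. Our results also do not identify the best denominator for one given motion.
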